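# The curse of horizon for incremental effects: a classification of finite multistate models

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental interventions multiply the odds of treatment by a factor $\delta$. Their effects are identified without positivity and form a single curve for any number of timepoints $T$. We determine how the minimax sample size $n^*$ for estimating them to fixed accuracy grows with $T$, for binary treatments, bounded outcomes, finitely valued covariates and fixed $\delta\ne1$. With unrestricted histories and unknown propensity scores, we find the exact exponential rate, and $n^*$ exceeds the number of possible histories by an exponential factor. Our main result classifies all finite Markov multistate models with arbitrary time-varying transitions, through one integer $s$ read from the transition diagram. Let $\Delta=\max(\delta,1/\delta)$. Then $n^*$ is at most polynomial in $T$ if $s\le2$, $\log n^*=T^{1-1/\Delta+o(1)}$ if $s=3$, and
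$$\log n^*=\frac{T}{\log T\,(\log^{(s-3)}T)^{1/(\Delta-1)+o(1)}}\qquad\text{if } s\ge4,$$
where $\log^{(j)}$ is the $j$-fold logarithm. In the two-state model the minimax error, maximized over horizons, has order $n^{-\min(1/2,1/\Delta)}$. One weighted recursion attains all of the upper bounds, without positivity, mixing or state coverage assumptions.

## 1 Introduction

Effects of fixed treatment sequences are hard to learn in long studies. Some subjects may have no chance of following a given sequence, and even in a randomized trial only an exponentially small fraction do. Kennedy (2019) introduced incremental propensity score interventions in response to both problems. He showed that their effects are identified without positivity, and can be estimated nonparametrically at root-$n$ rates when the number of timepoints $T$ is fixed. This settles the first problem. It leaves open how much of the second has been removed, since the constants depend on $T$.

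Later work addresses parts of this question. Kim, Kennedy and Naimi (2021) showed that, with constant propensity scores, weighting estimators of incremental effects have exponentially smaller variance than those of static effects. Schindl, Shen and Kennedy (2024) gave minimax bounds in terms of the increment, for a continuous exposure at one timepoint. Lai and Wager (2026) obtained polynomial dependence on the horizon for infinitesimal policy changes.

In reinforcement learning, Markov structure gives polynomial bounds if the observed process is assumed to cover the states visited under intervention (Xie, Ma and Wang, 2019; Kallus and Uehara, 2020). Mehrabi and Wager (2024) weaken this assumption, and Jajoo (2026) gives an exponential lower bound with latent states. However, state coverage is itself a kind of positivity. For incremental effects the relevant question is how much coverage follows from the form of the intervention alone.

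In this paper we answer that question for every finite multistate diagram. The answer is an infinite hierarchy. Progressive models need polynomially many subjects. Allowing recovery in the illness–death model raises the worst-case requirement to a stretched exponential. Each further communicating state raises it again, through successive iterated logarithms, but no fixed diagram requires $e^{cT}$ subjects. We also find the order of $\log n^*$ for growing state spaces, and the exact exponential rate without a Markov assumption.

Our multistate lower bounds use nested amplification. This idea goes back to Moore and Shannon (1956), and is familiar from finite-memory testing (Cover, 1969; Koplowitz, 1975; see Berg, Ordentlich and Shayevitz, 2023) and the coin problem (Brody and Verbin, 2010; Steinberger, 2013). The main technical contribution is the converse. We bound how rare an event can be in the observed process when it is not rare under intervention, by an induction that removes one state at a time.

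## 2 Notation & Setup

We observe $n$ independent copies of
$$Z=(X_1,A_1,\dots,X_T,A_T,Y)\sim\mathbb P,$$
with $A_t\in\{0,1\}$ and $Y\in[0,1]$. Let $H_t=(X_1,A_1,\dots,A_{t-1},X_t)$ and $\pi_t=\mathbb P(A_t=1\mid H_t)$. Let $\mathbb Q$ be the law obtained from $\mathbb P$ by replacing each $\pi_t$ with $q(\pi_t)$, where
$$q(\pi)=\frac{\delta\pi}{\delta\pi+1-\pi}.$$
The target is $\psi(\delta)=\mathbb E_{\mathbb Q}(Y)$. Under consistency and sequential exchangeability this is the mean counterfactual outcome (Kennedy, 2019, Theorem 1). Propensity scores are unknown and may equal zero or one.

Throughout, $\delta\in(0,\infty)\setminus\{1\}$ is fixed, and
$$\Delta=\max(\delta,1/\delta),\qquad \zeta=1/(\Delta-1).$$
For a model $\mathcal P$, define the minimax risk and the sample complexity by
$$R_n(\mathcal P)=\inf_{\hat\psi}\sup_{\mathbb P\in\mathcal P}\mathbb E|\hat\psi-\psi(\delta)|,\qquad n^*(\mathcal P)=\min\{n:R_n(\mathcal P)\le 1/10\}.$$

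We consider two kinds of model.

- In the *unrestricted model* $\mathcal U(T,K)$, each $X_t$ lies in $\{1,\dots,K\}$ and nothing else is assumed.
- In the *multistate model* $\mathcal M(T,G)$, each $X_t$ is a vertex of a finite directed graph $G$. At each step a subject stays put or follows an arrow. The law of $(A_t,X_{t+1})$, or of $(A_T,Y)$ at the last step, depends on the past only through $t$ and $X_t$. It is otherwise arbitrary.

We write $G_S$ for the graph on $S$ states with all arrows. Constants $c,C>0$ may change from line to line. They depend on $\delta$ and other quantities declared fixed, but never on $n$ or $T$.

## 3 Sample Complexity Theory

In this section we start with unrestricted histories, then give the classification of multistate models, and finally let the number of states grow. All proofs are in the Appendix.

### 3.1 Unrestricted Histories

Define the largest cross-entropy between the shifted and observed treatment laws,
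$$h(\delta)=\max_{0<\pi<1}\big[-q(\pi)\log\pi-\{1-q(\pi)\}\log(1-\pi)\big].$$

**Theorem 1.** *For fixed $K\ge1$ and $\delta\neq1$, as $T\to\infty$,*
$$\log n^*\{\mathcal U(T,K)\}=T\{\log K+h(\delta)+o(1)\}.$$
*Moreover $h(\delta)>\log2$.*

There are $(2K)^T$ covariate and treatment histories, so the worst-case sample size is exponentially larger than their number. Without covariates it grows roughly like $2.12^T$ at $\delta=2$ and $2.70^T$ at $\delta=5$.

The exponent is a cross-entropy, whereas importance sampling with known weights is governed by a relative entropy (Chatterjee and Diaconis, 2018). The difference arises because the propensity scores must be learned along the histories that the intervention makes typical.

### 3.2 Multistate Models

A *class* of $G$ is a maximal set of mutually reachable states. It has an *exit* if some arrow leaves it. Define the index
$$s(G)=\max_{\text{classes }\mathcal C}\big\{|\mathcal C|+\mathbb 1(\mathcal C\text{ has an exit})\big\}.$$
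The next theorem is our main result.

**Theorem 2.** *Fix $\delta\ne1$ and a finite directed graph $G$. Let $s=s(G)$ and $n^*=n^*\{\mathcal M(T,G)\}$. As $T\to\infty$:*

1. *If $s\le2$, then $n^*\le T^C$.*
2. *If $s=3$, then $\log n^*=T^{1-1/\Delta+o(1)}$.*
3. *If $s\ge4$, then*
$$\log n^*=\frac{T}{\log T\,(\log^{(s-3)}T)^{\zeta+o(1)}}.$$

Polynomially many subjects therefore suffice exactly when every class with more than one state has two states and no exit.

For every fixed diagram we have $\log n^*=O(T/\log T)$. Static effects behave differently. In a two-state trial with fair coins, if untreated subjects die, then learning the final outcome under constant treatment takes order $2^T$ subjects. Incremental interventions always improve on exponential growth, although the improvement is modest once $s\ge4$.

**Remark 1.** The lower bounds in Theorem 2 use trials with a constant, known propensity score and known transitions. Only the outcome in one final state is unknown. With fair coins the same construction gives $\log n^*=T/(\log T)^{1+o(1)}$ for all $s\ge5$. Better nuisance estimation thus cannot remove the difficulty.

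The upper bounds come from the following argument. Suppose an event has observed probability $e^{-a}$ but is likely under intervention. Along a typical intervened path, its observed conditional probability climbs from $e^{-a}$ to one. The path must pass each intermediate level with a very small chance of failure. Only about $T/a$ timepoints, up to a logarithmic factor, have a state near a typical level. In addition, once some state lies above that level, one fewer state is available below it. Passing the level is then a shorter version of the same problem, with one fewer state and with $\mathbb P$ and $\mathbb Q$ interchanged. Each repetition produces another logarithm.

### 3.3 Growing State Spaces

**Theorem 3.** *For fixed $\delta\neq1$ there is a constant $C_0$ such that, for large $T$ and uniformly over $C_0\log\log T\le S\le e^T$,*
$$\log n^*\{\mathcal M(T,G_S)\}\asymp T\min\Big(1,\frac S{\log T}\Big).$$

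Exponential growth therefore returns when the number of states reaches order $\log T$.

## 4 Estimation & Testing

In this section we describe the estimator behind the upper bounds, give its exact rate with two states, and discuss the whole effect curve.

### 4.1 Proposed Estimator

**Algorithm 1.** Set $\hat Y_{i,T+1}=Y_i$. For $t=T,\dots,1$, compute
$$\hat Y_{it}=\frac{\sum_{j:X_{jt}=X_{it}}\delta^{A_{jt}}\,\hat Y_{j,t+1}}{\sum_{j:X_{jt}=X_{it}}\delta^{A_{jt}}}.$$
Return $\hat\psi(\delta)=n^{-1}\sum_i\hat Y_{i1}$. In the unrestricted model, use $H_t$ in place of $X_t$.

This is the empirical plug-in for Kennedy's identifying formula, written as a sequence of weighted means. It has no tuning parameters, its denominators are never zero, and it does not use $G$.

### 4.2 Rates Free of the Horizon

**Theorem 4.** *For fixed $\delta\ne1$, in the two-state model,*
$$\sup_{T\ge1}R_n\{\mathcal M(T,G_2)\}\asymp n^{-\min(1/2,\,1/\Delta)},$$
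*and Algorithm 1 attains this rate.*

With two states, root-$n$ estimation is possible uniformly over all horizons exactly when the odds are at most doubled or halved.

### 4.3 Uniform Estimation & Testing No Effect

The sample sizes in Theorems 1–3 also suffice for the whole curve. The proofs give expected error at most $T^{-2}$ at every increment in $[1/\Delta,\Delta]$. Both $\psi$ and $\hat\psi$ are $T$-Lipschitz in the log increment, since each is an incremental curve with score $\sum_t\{A_t-q(\pi_t)\}$. A grid of $O(T)$ increments then gives expected supremum error at most $1/10$ for large $T$.

The lower bounds in Theorems 2 and 3 also apply to testing whether the curve is flat. They compare a flat curve with one for which $\psi(\delta)-\mathbb E(Y)\ge1/2$, and the two sample laws are within total variation $ne^{-a}$. Here $a$ has the order stated for $\log n^*$. Any level-$\alpha$ test has power at most $\alpha+ne^{-a}$ against this alternative.

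## 5 Illustrations

Table 1 applies the results to common diagrams.

*Table 1: Sample complexity when the odds of treatment are doubled.*

| Diagram | $s$ | $\log n^*$ |
|---|---|---|
| Well and ill, with recovery | 2 | $O(1)$ |
| Progressive stages and competing risks | 2 | $O(\log T)$ |
| Illness–death with recovery | 3 | $T^{1/2+o(1)}$ |
| Three reversible grades and death | 4 | $T/(\log T)^{2+o(1)}$ |
| Four reversible grades and death | 5 | $T/\{\log T\,(\log\log T)^{1+o(1)}\}$ |

The hard case in the third row is a relapsing illness. A subject starts each cycle ill, is cured by any treatment during the cycle, and dies if still ill at its end. Take fair coins and 140 cycles, each with three treatment occasions and one step for relapse or death, so that $T=561$. The observed survival probability is $(7/8)^{140}\approx7.6\times10^{-9}$. At $\delta=5$ it is $(215/216)^{140}\approx0.52$. By inequality (7) in the Appendix, estimating the mean of an outcome that may be nonzero only for survivors takes more than 75 million subjects.

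## 6 Discussion

We have determined how far incremental interventions relieve the curse of horizon with finitely valued covariates. Without structure the sample size remains exponential. In a fixed multistate model it is always subexponential, and it is polynomial exactly when $s(G)\le2$.

Some limitations should be noted. The results are worst-case, and the multistate lower bounds use transitions that vary sharply over time. They do not say that a particular study is hard. The differences among large values of $s$ are asymptotic and will not be visible at realistic horizons. We have not found the best polynomial degree when $s\le2$, or the exact order when $S$ grows more slowly than $\log\log T$. Continuous covariates and increments that approach one are also outside our results.

## 8 Appendix

### 8.1 Error Bound for Algorithm 1

Rescale $\delta^{A_t}$ to a weight $w_t\in[1,\Delta]$. Each transition law under $\mathbb Q$ is the corresponding law under $\mathbb P$, weighted by $w_t$ and normalized.

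**Lemma 1.** *Suppose the state process is Markov, and that $X_1$, and $X_{t+1}$ given $X_t$, have at most $d\ge2$ possible values. Let $p_t(x)=\mathbb P(X_t=x)$. For every $p\in(0,1]$,*
$$\mathbb E|\hat\psi-\psi|\le (T+1)\sqrt{\frac{d\Delta}{np}}+\sum_{t=1}^T\mathbb Q\{p_t(X_t)<p\}.$$

*Proof.* Append a state $X_{T+1}\sim\text{Bernoulli}(Y)$. Fix $(t,x)$ and let $N_y$ be the sample mean of $w_t\mathbb 1(X_t=x)\mathbb 1(X_{t+1}=y)$. At $t=T$, use $Y$ and $1-Y$ in place of the last indicator. Put $\mu_y=\mathbb E N_y$.

Normalizing $N$ and $\mu$ gives the estimated and true intervention transition laws. Their total variation distance $\epsilon_{tx}$ is at most $\|N-\mu\|_1/\|\mu\|_1$, whatever default is used when $N=0$. Since $\operatorname{var}(N_y)\le\Delta\mu_y/n$ and $\|\mu\|_1\ge p_t(x)$, we have $\mathbb E\epsilon_{tx}\le\{d\Delta/(np_t(x))\}^{1/2}$. The corresponding error $\epsilon_0$ in the initial law has mean at most $(d/n)^{1/2}$.

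Coupling the estimated and true chains until they first differ gives
$$|\hat\psi-\psi|\le\epsilon_0+\sum_{t,x}\mathbb Q(X_t=x)\epsilon_{tx}.$$
Use $\epsilon_{tx}\le1$ when $p_t(x)<p$. ∎

### 8.2 Proof of Theorem 1

The function maximized in $h(\delta)$ is the binary entropy of $\pi$ plus $\{q(\pi)-\pi\}\log\{(1-\pi)/\pi\}$. It tends to zero at both endpoints. At $\pi=1/2$ it has value $\log2$ and nonzero derivative, so $h(\delta)>\log2$. The same expression shows that $h(\delta)=h(1/\delta)$ and that $h$ is nondecreasing on $[1,\infty)$. Put $\kappa=\log K+h(\delta)$ and fix a small $\gamma>0$.

*Upper bound.* The quantity $-\log\mathbb P(H_t)$ is a sum of $t$ nonnegative increments $\xi$, one for each new piece of history. Under $\mathbb Q$, given the past, each has mean at most $\kappa$ and satisfies $\mathbb E e^{\xi/2}\le2K\Delta$. Hence $\mathbb E e^{\theta\xi}\le e^{\theta\kappa+C\theta^2}$ for $0\le\theta\le1/4$. Chernoff's inequality gives
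$$\mathbb Q\{\mathbb P(H_t)<e^{-T(\kappa+\gamma)}\}\le e^{-cT}.$$
Apply Lemma 1 with state $H_t$, $d=2K$ and $p=e^{-T(\kappa+\gamma)}$. The error is exponentially small once $n\ge e^{T(\kappa+2\gamma)}$.

*Lower bound.* We use moment matching, as in Wu and Yang (2016) and Zeng et al. (2024). Fix an integer $m>\kappa/\gamma$. Since $q$ is not a polynomial, some finitely supported signed measure on $[0,1]$ annihilates $1,\pi,\dots,\pi^m$ but not $q$. Its normalized positive and negative parts are laws $\nu_0,\nu_1$ with the same first $m$ moments and different values of $\bar q_i=\int q\,d\nu_i$. Choose a fixed $J$ and a set $B\subset\{0,1\}^J$ whose probabilities under the two iid Bernoulli$(\bar q_i)$ laws differ by at least $0.9$.

For the first $T'=T-J$ timepoints, use independent uniform covariates and the constant propensity that attains $h(\delta)$. Let $\mathcal G$ be the set of histories $g$ of this length with $\mathbb P(g)\le e^{-T'(\kappa-\gamma)}$. The law of large numbers gives $\mathbb Q(\mathcal G)\to1$.

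For the last $J$ timepoints keep the covariates constant, and let $Y$ indicate that these $J$ treatments lie in $B$. Under prior $i$, draw the propensities independently from $\nu_i$ at all histories extending a member of $\mathcal G$. Set the other propensities in this period to $1/2$.

If no member of $\mathcal G$ is shared by more than $m$ subjects, the likelihood has degree at most $m$ in each random propensity. The two mixtures therefore agree on this event. For $n\le e^{T'(\kappa-2\gamma)}$, its complement has probability at most
$$\sum_{g\in\mathcal G}\{n\mathbb P(g)\}^{m+1}\le ne^{-m\gamma T'}\to0.$$
Under either prior, $\psi$ is a $\mathbb Q(g)$-weighted sum of independent variables in $[0,1]$. Its variance is at most $\max_g\mathbb Q(g)\to0$. The two prior means differ by at least $0.9-o(1)$, so $R_n\ge0.45-o(1)$. Letting $\gamma\downarrow0$ completes the proof. ∎

### 8.3 Overlap Between Nearby Markov Chains

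A *pair* consists of two finite Markov chains $P,Q$ on times $0,\dots,\ell$, started at the same state, whose transition laws have the following property. At each time and state, and for each $[0,1]$-valued function $g$ of the next state,
$$Pg\,(1-Qg)\le\Delta\,Qg\,(1-Pg),$$
and the same holds with $P$ and $Q$ interchanged. By Bernoulli's inequality,
$$Qg\ \ge\ \frac{Pg}{Pg+\Delta(1-Pg)}\ \ge\ \max\{Pg/\Delta,\ (Pg)^\Delta\},\tag{1}$$
and likewise with the roles reversed.

The state processes under $\mathbb P$ and $\mathbb Q$ form a pair, because $w_t\in[1,\Delta]$. A random initial state is handled by one preliminary step common to both chains. Pairs remain pairs when we restart them at a given time and state, make states absorbing, or follow a step by a transition common to both chains. The last operation includes redirecting transitions from one destination to another.

A *survival problem of width $k$* is a pair with an absorbing dead state and at most $k$ live states at each time. Let $\tau$ be the time of death and $E=\{\tau>\ell\}$. We may assume there is one live state at each of times $0$ and $\ell$. Define
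$$\Lambda_k(\ell,b)=\sup\{-\log P(E):\text{ width }k,\text{ at most }\ell\text{ steps},\ Q(E)\ge e^{-b}\}.$$
This is nondecreasing in $k$, $\ell$ and $b$. Applying (1) along paths gives
$$\Lambda_k(\ell,b)\le b+\ell\log\Delta,\qquad\Lambda_1(\ell,b)\le\Delta b.\tag{2}$$

**Lemma 2.** *Suppose a pair has at most $k+1$ states at each of times $1,\dots,\ell-1$. If a set $B$ of final states has $Q(B)\ge e^{-b}$, then $-\log P(B)\le\Lambda_k(\ell,b+\log\ell)$.*

*Proof.* Let $z_0$ be the initial state. For $0<t<\ell$, let $z_t$ minimize the $P$-probability of ending in $B$ when started at time $t$. From each $z_t$ that probability is at most $P(B)$.

Decompose paths by the last $t<\ell$ with $X_t=z_t$. For some $t$, the chain $Q$ started at $z_t$ avoids all later $z_r$ and ends in $B$ with probability at least $e^{-b}/\ell$. This is a survival problem of width $k$, and its $P$-probability is at most $P(B)$. ∎

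The next two lemmas treat width two.

**Lemma 3.** *In a survival problem of width two, for any $t\ge1$ and any set $B$ of states at time $t$, live or dead,*
$$Q(\tau\ge t,X_t\in B)\ge\frac{Q(\tau\ge t)}{2\Delta^2}\,P(\tau\ge t,X_t\in B)^\Delta .$$

*Proof.* For each $r<t$ choose a live state $x_r$ with $Q(X_r=x_r)\ge Q(\tau\ge t)/2$, where $x_0$ is the initial state. Let $y_r$ be the other live state, adding an unreachable one if necessary, and put $y_t=B$. Under $P$, let $\alpha_r$ be the probability of moving from $x_r$ to $y_{r+1}$. Let $\beta_r$ be the probability of then following $y_{r+2},\dots,y_t$, with $\beta_{t-1}=1$.

Decomposing by the last visit to some $x_r$ gives
$$p:=P(\tau\ge t,X_t\in B)=\sum_{r<t}\nu_r,\qquad\nu_r=P(X_r=x_r)\alpha_r\beta_r\le\alpha_r\beta_r.$$
Every path counted in $\nu_0,\dots,\nu_r$ follows $y_{r+1},\dots,y_t$, so $\nu_0+\dots+\nu_r\le\beta_r$. By (1), the same decomposition under $Q$ is at least $Q(\tau\ge t)/(2\Delta)$ times
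$$\sum_r\alpha_r\beta_r^\Delta\ge\sum_r\nu_r(\nu_0+\dots+\nu_r)^{\Delta-1}\ge\int_0^py^{\Delta-1}dy=\frac{p^\Delta}\Delta.\qquad∎$$

**Lemma 4.** *For $b\ge1$, $\ \Lambda_2(\ell,b)\le C(\ell^{1-1/\Delta}b^{1/\Delta}+b)$.*

*Proof.* From each live state at a time $r<\ell$, define a window ending at the largest $t\le\ell$ such that $P(\tau\ge t)\ge1/2$ for the restarted chain. Then $t>r$. Lemma 3, with the roles reversed, shows that every transition across this window to a live state $y$ satisfies
$$P(X_t=y)\ge Q(X_t=y)^\Delta/(4\Delta^2).\tag{3}$$

If $t<\ell$, then $P(\tau\le t)>1/2$, and we claim that
$$Q(\tau\le t)\ge c(t-r)^{1-\Delta}.\tag{4}$$
This is immediate if $Q(\tau\ge t)<1/2$. Otherwise Lemma 3 gives $Q(\tau=j)\ge P(\tau=j)^\Delta/(4\Delta^2)$ for $r<j\le t$. Summing and using Jensen's inequality gives (4).

Now cut each path into successive windows, each determined by the time and state at which the previous one ends. Let their lengths be $\ell_1,\ell_2,\dots$. By (4),
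$$\mathbb 1(\text{the first }j\text{ windows are survived and end before }\ell)\,\exp\Big(c\sum_{i\le j}\ell_i^{1-\Delta}\Big)$$
is a $Q$-supermartingale in $j$. By Jensen's inequality, surviving with more than $m$ windows has $Q$-probability at most $\exp(-cm^\Delta\ell^{1-\Delta})$. This is at most $e^{-b}/2$ for $m=\lceil(2b/c)^{1/\Delta}\ell^{1-1/\Delta}\rceil$.

Surviving paths with at most $m$ windows have at most $2^m$ possible sequences of window endpoints. One sequence therefore has $Q$-probability at least $e^{-b}2^{-m-1}$. Multiplying (3) along it gives
$$P(E)\ge(4\Delta^2)^{-m}(e^{-b}2^{-m-1})^\Delta.\qquad∎$$

For the next two lemmas, fix a survival problem of width $k$ with $\ell\le T$ steps, $Q(E)\ge e^{-b}$ and $P(E)=e^{-a}<1$. Let $u_t(x)$ be the $P$-probability of survival from $x$ at time $t$. Then $u_t(X_t)$ is a $P$-martingale, and $\max_xu_t(x)$ is nondecreasing in $t$.

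Say that a path *crosses* $\lambda$ when $u_t(X_t)\ge\lambda$. Let $\sigma(\lambda)$ be the smallest $Q$-probability of never crossing $\lambda$, over all starting points $(t,x)$ with $u_t(x)\le\lambda/4$. Write $\mathbb E_\lambda$ for expectation when $\log\lambda$ is uniform on $(-a,0)$.

**Lemma 5.** *With $D=b+\log(8\Delta T)$, we have $\mathbb E_\lambda\,\sigma(\lambda)\le D(b+2)/a$.*

*Proof.* Call a step a jump if it multiplies a positive value of $u$ by at least $e^D/4=2\Delta Te^b$. By Markov's inequality under $P$ and by (1), the $Q$-probability of any jump is at most $e^{-b}/2$. Also by (1), a zero value of $u$ stays zero under $Q$. Thus, with $Q$-probability at least $e^{-b}/2$, the process $u_t(X_t)$ goes from $e^{-a}$ to one without a jump.

Fix $v\in[0,D)$ and consider those levels $\lambda_j=e^{-a+v+jD}$, $j\ge0$, that are at most one. On a path with no jump, the value at the first crossing of $\lambda_{j-1}$ is at most $\lambda_j/4$. The strong Markov property at these crossings gives
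$$e^{-b}/2\le\prod_{j\ge1}\{1-\sigma(\lambda_j)\}.$$
Hence $\sum_{j\ge0}\sigma(\lambda_j)\le b+2$. Integrate over $v$ and divide by $a$. ∎

The following lemma is the step that removes one state.

**Lemma 6.** *Let $k\ge2$, $L=2+kT/a$ and $m=\lfloor4L\log(16\Delta L)\rfloor+2$. Then*
$$2\Lambda_{k-1}\{m,\log(2km^2)\}\ge\log\frac a{2D(b+2)}.$$

*Proof.* Put $M=16\Delta L$ and $\Lambda=\Lambda_{k-1}\{m,\log(2km^2)\}$. Call a time $t<\ell$ *active* for $\lambda$ if some state has $\lambda/M<u_t(x)<\lambda$. Let $N(\lambda)$ count the active times, and let
$$W(\lambda)=\sum_{t<\ell}\sum_x\frac{u_t(x)}\lambda\,\mathbb 1\{u_t(x)\le\lambda/M\}.$$
Integrating separately over the at most $kT$ live points $(t,x)$ gives $\mathbb E_\lambda N\le L\log M$ and $\mathbb E_\lambda W\le L/M$. With probability at least $1/2$, therefore,
$$N(\lambda)\le m-2,\qquad W(\lambda)\le1/(4\Delta).$$
By Lemma 5 it suffices to show that $\sigma(\lambda)\ge e^{-2\Lambda}$ for every such $\lambda$. Fix one, and start at a live point $(r,x)$ with $u_r(x)\le\lambda/4$.

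*A hybrid chain.* Let $P'$ use the transitions of $P$ at active times and those of $Q$ at other times. Stop $u_t(X_t)/\lambda$ at crossing. Under $P'$ it has zero drift at active times. At other times, a path that has not crossed has $u_t(X_t)\le\lambda/M$, and by (1) its drift is at most $\Delta u_t(X_t)/\lambda$. Thus
$$P'(\text{cross }\lambda)\le1/4+\Delta W(\lambda)\le1/2.$$
Every surviving path crosses, so $P'$ dies without crossing with probability at least $1/2$.

*Shortening time.* Make crossing an absorbing state. Let $t^*$ be the first time $t\ge r$ with $\max_yu_t(y)\ge\lambda$. Before $t^*$, crossing is impossible. From $t^*$ onward, at most $k-1$ live states lie below $\lambda$.

Observe $P'$ and $Q$ only at $r$, $t^*$, $\ell$ and the active times after $r$. Each new step is one original step followed by transitions common to both chains. We therefore obtain a pair with at most $m$ steps. For one of these steps, say step $j$, the $P'$-probability of dying in that step without having crossed is at least $1/(2m)$.

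*Case 1: step $j$ ends by time $t^*$.* In both chains, redirect deaths in earlier steps to a fixed live state. The resulting pair has at most $k$ states at each intermediate time. Death in step $j$ still has probability at least $1/(2m)$ under the modified $P'$. By Lemma 2, with $P'$ in the role of $Q$, it has probability at least $e^{-\Lambda}$ under the modified $Q$.

The modified and original chains agree until the first death. So the original $Q$ dies by $t^*$ with probability at least $e^{-\Lambda}$, and on this event it never crosses.

*Case 2: step $j$ ends after $t^*$.* There is a live state $y$ below $\lambda$ at time $t^*$ such that each of the following has $P'$-probability at least $1/(2km)$:

- reaching $y$ at time $t^*$;
- starting from $y$, dying in step $j$ without having crossed.

The argument of Case 1, applied to the first event, gives $Q(X_{t^*}=y\text{ or }\tau\le t^*)\ge e^{-\Lambda}$. This is trivial if $t^*=r$. The second event requires staying among at most $k-1$ states and then making a specified final transition. It is therefore a survival problem of width $k-1$, and has $Q$-probability at least $e^{-\Lambda}$. Multiplying, $Q$ never crosses with probability at least $e^{-2\Lambda}$. ∎

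**Lemma 7.** *Fix $k\ge3$, $\gamma>0$ and $0<\eta<\zeta$. For all large $T$,*
$$\Lambda_k(T,\gamma\log T)\le\frac T{\log T\,(\log^{(k-2)}T)^{\zeta-\eta}}.\tag{5}$$

*Proof.* We use induction on $k$, and need only consider problems with $a\ge\sqrt T$. For large $T$, Lemma 6 gives
$$\Lambda_{k-1}\{m,\log(2km^2)\}\ge(\log T)/5.\tag{6}$$
By (2), $m\ge c\log T$. Hence $L\to\infty$ and $\log(2km^2)\le3\log m$. Since $m\asymp L\log L$,
$$a=\frac{kT}{L-2}\le\frac{CT\log m}m.$$

If $k=3$, Lemma 4 and (6) give $m/\log m\ge(\log T)^{1+\zeta-\eta/2}$, because $1/(1-1/\Delta)=1+\zeta$. If $k\ge4$, the induction hypothesis and (6) give
$$\frac m{\log m}\ge\frac{\log T}5(\log^{(k-3)}m)^{\zeta-\eta/2}\ge c\log T\,(\log^{(k-2)}T)^{\zeta-\eta/2}.$$
In both cases (5) follows. ∎

### 8.4 Proof of Theorem 2

**Upper bounds.** Let $G$ have $S$ states, and replace $s$ by $2$ if $s=1$. Suppose $\mathbb Q(X_t=x)\ge1/(2ST^3)$.

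A path to $(t,x)$ visits at most $S$ classes. Record its initial state, and the time and state of each entry into a new class. There are at most $(ST+1)^S$ records. One of them, together with $X_t=x$, has $\mathbb Q$-probability at least $e^{-b}$, where $b=O(\log T)$.

This probability factors into the probability of the initial state, which is the same under both laws, and at most $S$ further factors. Each further factor is at least $e^{-b}$, and is the probability of staying in one class and then arriving at a specified state. If the class has an exit, send earlier departures to one absorbing state. This leaves at most $s$ states at intermediate times, so Lemma 2 gives
$$-\log\mathbb P(X_t=x)\le b+S\Lambda_{s-1}(T,b+\log T).$$

Call the right side $\log(1/p)$. The remaining points $(t,x)$ contribute at most $T^{-2}/2$ to the sum in Lemma 1. So $n\ge CST^6/p$ gives error at most $T^{-2}$. The three upper bounds now follow from (2), Lemma 4 and Lemma 7, respectively.

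**A two-point bound.** Take any law in the model with binary $Y$, and compare it with the same law with $Y$ replaced by zero. The sample laws differ by at most $n\mathbb P(Y=1)$ in total variation. Hence
$$R_n\ge\tfrac12\,\mathbb Q(Y=1)\{1-n\mathbb P(Y=1)\}.\tag{7}$$
If $\mathbb Q(Y=1)\ge1/2$ and $\mathbb P(Y=1)\le e^{-a}$, then $n^*\ge0.6e^a$. We first construct such laws on states $0,\dots,s-1$ with all arrows allowed.

**Nested blocks.** In a *basic step*, a subject in state $0$ moves to state $1$ on receiving one specified treatment value. All other subjects stay put.

Fix $1<\rho<\Delta$. We can choose this treatment value and a constant propensity so that $-\log(\text{probability of staying at }0)$ is at least $\rho$ times larger under either prescribed law than under the other. For $\delta>1$ this follows from
$$\lim_{\pi\uparrow1}\frac{\log\pi}{\log q(\pi)}=\lim_{\pi\downarrow0}\frac{\log\{1-q(\pi)\}}{\log(1-\pi)}=\Delta.$$
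For $\delta<1$, relabel the treatments. With $\pi=1/2$ the same property holds for some $\rho>1$, which gives the fair-coin statement in Remark 1.

A level-one block is a run of basic steps. A level-$(d+1)$ block consists of $m$ repetitions of a level-$d$ block, each followed by the deterministic reset $0\mapsto d+1$, $d\mapsto0$. Started at $0$, a level-$d$ block ends at $0$ or $d$, and it leaves higher states fixed. A level-$(d+1)$ block ends at $0$ exactly when all its sub-blocks end at $d$. We measure length in basic steps.

Say that a block has *errors $(a,b)$* if it ends at $0$ with probability at most $e^{-a}$ under one law, and ends elsewhere with probability at most $e^{-b}$ under the other. Independence and a union bound show that going up one level changes errors by
$$(a,b)\longmapsto(mb,\ a-\log m)\tag{8}$$
and interchanges the laws. By choosing the basic step, we can prescribe the roles of the laws at the top level.

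Fix $\eta>0$ and choose $\rho$ with $1/(\rho-1)<\zeta+\eta$. For large $a$, take a level-one block that ends at $0$ with probability $e^{-x}$ under one law and at most $e^{-\rho x}$ under the other, where
$$0\le x-\frac{\log(2ea)}{\rho-1}\le C.$$
With $m=\lceil ae^x\rceil$ we have $(1-e^{-x})^m\le e^{-a}$ and $me^{-\rho x}\le e^{-1}$. So level two achieves errors $(a,1)$ with length at most $Ca^{1+\zeta+\eta}$.

For each $d\ge3$ and large $a$, level $d$ achieves errors $(a,\log a)$ with length at most
$$Ca\log a\,(\log^{(d-2)}a)^{\zeta+\eta}.\tag{9}$$
For $d=3$, use $\lceil a\rceil$ level-two blocks with errors $(3\log a,1)$. To pass from $d$ to $d+1$, put $a_0=2\log a$ and use $\lceil a/\log a_0\rceil$ blocks with errors $(a_0,\log a_0)$. In both cases (8) gives the errors, and multiplying lengths gives (9).

Use level $s-1$, let $Y$ indicate that the final state is $0$, and let $\mathbb P$ be the law under which this is rare. Then $\mathbb P(Y=1)\le e^{-a}$ and $\mathbb Q(Y=1)\ge1-e^{-1}$. Padding with idle steps, a horizon of $T$ allows
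$$a=cT^{1/(1+\zeta+\eta)}\quad(s=3),\qquad a=\frac{cT}{\log T\,(\log^{(s-3)}T)^{\zeta+\eta}}\quad(s\ge4).$$
Since $\eta$ is arbitrary, these are the required lower bounds.

**Embedding in $G$.** It remains to run the construction in $G$ with only a constant slowdown. Let $\mathcal C$ be a class attaining $s\ge3$. Call a map on states *executable* if it is a composition of deterministic steps allowed by $G$. Since $G$ is fixed, each executable map takes a bounded number of steps. Write $[x\to y]$ for the map that sends $x$ to $y$ and fixes all other states.

Rotations along directed cycles of $\mathcal C$ generate a finite group $\Gamma$ of executable permutations. It is transitive on $\mathcal C$, because every arrow within $\mathcal C$ lies on a cycle.

For an arrow $x\to y$ within $\mathcal C$, the map $[x\to y]$ is executable. So is $[y\to x]$: on a cycle containing the arrow, advance every vertex except $y$, and then rotate the cycle backward. By conjugation, both moves are also executable between $gx$ and $gy$ for each $g\in\Gamma$.

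Join all these pairs $\{gx,gy\}$ to form an undirected graph on $\mathcal C$. It is connected and vertex-transitive. A finite connected graph has a vertex whose removal leaves it connected, so here every vertex has that property. We can therefore label $\mathcal C$ so that $0\to1$ is an arrow of $G$ and, for $d\ge1$, state $d+1$ is joined to one of $0,\dots,d-1$. Every initial set of labels is then connected.

Basic steps are now allowed by $G$. At a reset after a level-$d$ block, states $1,\dots,d-1$ are unoccupied. Move $0$ to $d+1$ through these states, and then move $d$ to $0$ through them.

If $\mathcal C$ has an exit $x\to z$, give $z$ the last label, $s-1$. The move $[0\to z]$ needed for the top reset is executable, by conjugating $[x\to z]$ with an element of $\Gamma$. This completes the proof. ∎

### 8.5 Proof of Theorem 3

*Upper bound.* In the setting of Lemma 5, start at a point with value $u<\lambda$. By Markov's inequality and (1), $Q$ avoids crossing $\lambda$ in the next step with probability at least $(1-u/\lambda)^\Delta$. Therefore
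$$\log\sigma(\lambda)\ge\Delta\sum_{t<\ell}\ \sum_{x:u_t(x)<\lambda}\log\{1-u_t(x)/\lambda\}.$$
Since $\int_0^1-\log(1-y)\,dy/y<2$, Jensen's inequality and Lemma 5 give
$$e^{-2\Delta kT/a}\le D(b+2)/a.$$
If $b=O(\log T)$, then either $a\le\sqrt T$ or $a\le CkT/\log T$, with $C$ free of $k$.

The event $X_t=x$ is a survival problem of width $S$. Apply Lemma 1 as in Section 8.4, with $b=\log(2ST^3)$. For $S\le\log T$, the bound just proved gives $\log n^*\le CST/\log T$. For $\log T<S\le e^T$, inequality (2) gives $\log n^*\le CT$.

*Lower bound.* Use fair coins and put $j=\min(S-3,\lceil\log T\rceil)$. A trial counts treatments over $j$ steps. It passes if the count is closer to $j\delta/(1+\delta)$ than to $j/2$. By Hoeffding's inequality, passing under $\mathbb P$ and failing under $\mathbb Q$ each have probability at most $e^{-c_1j}$.

A round consists of $\lceil2\log T/(c_1j)\rceil$ trials, and the subject dies at its end if none passed. This requires $j+1$ counter states, one state recording a pass, and one dead state. A round has length $O(\log T)$.

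Under $\mathbb Q$ a round is fatal with probability at most $T^{-2}$. Under $\mathbb P$ it is survived with probability at most $C(\log T)e^{-c_1j}\le e^{-c_1j/2}$, provided $C_0$ is large enough. Use order $T/\log T$ rounds, let $Y$ indicate survival, and apply (7). ∎

### 8.6 Proof of Theorem 4

*Upper bound.* Let $V_t(x)$ be the mean outcome under $\mathbb Q$ starting from state $x$ at time $t$. Put $\xi_t=V_{t+1}(X_{t+1})-V_t(X_t)$, reading $V_{T+1}$ as $Y$, and let $\alpha_t=\max_x\mathbb E_{\mathbb Q}(|\xi_t|\mid X_t=x)$.

We first bound $\sum_t\alpha_t$. Write $g_t=|V_t(1)-V_t(2)|$. For $t<T$, let $r_x$ be the $\mathbb Q$-probability of moving from $x$ to state $1$. For either $x$,
$$g_t=|r_1-r_2|\,g_{t+1}\le\{1-\min(r_x,1-r_x)\}g_{t+1}.$$
Since $\mathbb E_{\mathbb Q}(|\xi_t|\mid X_t=x)=2r_x(1-r_x)g_{t+1}$, we get $\alpha_t\le2(g_{t+1}-g_t)$. Together with $\alpha_T\le1$, this gives $\sum_t\alpha_t\le3$.

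Let $\hat Q_t(x)$ be the state probabilities of the estimated intervention chain, and let $N_{tx}$ count the subjects in state $x$ at time $t$. The unweighted empirical chain has state probabilities $N_{tx}/n$ and forms a pair with $\hat Q$. Lemma 3, with no deaths, gives
$$\hat Q_t(x)\le C(N_{tx}/n)^{1/\Delta}.\tag{10}$$
Telescoping under $\hat Q$, and writing $\mathbb P_n$ for the sample mean,
$$\hat\psi-\psi=(\mathbb P_n-\mathbb P)V_1(X_1)+\sum_t\sum_{x:N_{tx}>0}\hat Q_t(x)e_{tx},\qquad e_{tx}=\frac{\sum_{i:X_{it}=x}w_{it}\xi_{it}}{\sum_{i:X_{it}=x}w_{it}}.$$

Condition on all subjects' histories through $X_t$. This fixes $\hat Q_t$ and $N=N_{tx}$. The $N$ pairs $(w_i,\xi_i)$ in $e_{tx}$ are then iid, with $\mathbb E(w\xi)=0$ and $\mathbb E|w\xi|\le\Delta\alpha_t$. With $W=w_2+\dots+w_N\ge N-1$,
$$|\mathbb Ee_{tx}|=N\left|\mathbb E\,w_1\xi_1\Big(\frac1{w_1+W}-\frac1{1+W}\Big)\right|\le\frac{\Delta^2\alpha_t}N,\qquad\mathbb Ee_{tx}^2\le\frac{\mathbb E(w\xi)^2}N\le\frac{\Delta^2\alpha_t}N.$$

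By (10), the conditional means in the double sum total at most $Cn^{-1/\Delta}$ in absolute value. What remains is a martingale with variance at most
$$C\max_{1\le N\le n}\frac{(N/n)^{2/\Delta}}N=Cn^{-\min(1,\,2/\Delta)}.$$
The initial term has variance at most $1/n$. None of these bounds depends on $T$.

*Lower bound.* The rate $n^{-1/2}$ is required already when $Y$ is an independent Bernoulli variable.

For the other rate, take $\delta>1$ without loss of generality. Start all subjects in state $1$, move them permanently to state $2$ when untreated, and set $Y=\mathbb 1(X_T=1)$. With constant propensity $\pi=(2n)^{-1/(T-1)}$, we have $\mathbb P(Y=1)=1/(2n)$. As $T\to\infty$,
$$\mathbb Q(Y=1)=q(\pi)^{T-1}\to(2n)^{-1/\Delta}.$$
Inequality (7) gives $\sup_TR_n\ge(2n)^{-1/\Delta}/4$. ∎
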